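# Dimension-Free $1/T$ Gibbs Sampling with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling estimates the marginals of a graphical model with error of order $1/\sqrt T$ after $T$ sweeps. Herded Gibbs sampling reaches $1/T$ on complete graphs, but its memory and its constant are exponential in the number of variables $N$. It has been open whether a single-site sampler can attain the fast rate without this price. We show that it can. We adapt error feedback from compressed federated learning to obtain EF-Gibbs, a continuous-time sampler that stores the error made by each spin and repays it later, while keeping the target exactly stationary. Consider any binary model whose interactions, of any order and on any graph, have absolute sum at most $\beta<\pi/4$ at each site. EF-Gibbs estimates each of its one-site marginals with root mean square error at most $4/((1-\tan\beta)T)$, using $O(NT)$ flips. Accuracy $\epsilon$ therefore takes $O(N^2/\epsilon)$ evaluations of the unnormalized density, and we prove that this exponent of $\epsilon$ is optimal. On bounded-degree graphs, the error is $o(1/\sqrt T)$ uniformly in $N$ whenever ordinary Gibbs sampling has a uniform spectral gap.

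## 1. Introduction

Markov chain Monte Carlo is the standard way to compute expectations under an unnormalized distribution. When the chain mixes well, the error of a marginal after $T$ sweeps does not depend on the number of variables.

Its users nevertheless face one of two costs: (1) the *slow rate* $1/\sqrt T$, or (2) the *curse of dimension* suffered by faster samplers. Herded Gibbs sampling (Bornn et al., 2013) shows the conflict. On complete graphs it converges at rate $1/T$, but it stores $N2^{N-1}$ weights and its constant is exponential in $N$. On general sparse graphs its authors give no guarantee. They suggest that better bounds should hold for marginals, and they leave open both the sparse case and the design of an efficient method for dense models. Behind these questions lies one problem:

> *Is there a single-site sampler whose marginals converge at rate $1/T$, with no exponential dependence on $N$?*

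We answer it with an idea from FedCAMS, the federated optimizer of Wang, Lin and Chen (2022). There, each client keeps the part of its update that compression removed and adds it to its next message. The buffer stays untouched while the client is inactive. The compression errors then telescope to the change in one bounded buffer.

A spin is a one-bit compression of its conditional mean. A local configuration acts like a client that participates only while the chain visits it. So the telescoping carries over to sampling, but the bound on the buffer does not. FedCAMS obtains that bound from a contractive compressor, whereas here one bit must serve many buffers at once. We instead design the feedback so that the buffer is *standard Gaussian at all times and independent of the spins*.

Our contributions are the following.

- We add error feedback to an arbitrary reversible chain without changing its target. The error of any bounded function is at most a $1/T$ term plus the Monte Carlo error of the part that the buffers miss (Theorem 4.5).
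- For high-temperature models, sparse or dense, we prove a $1/T$ bound whose constant is independent of $N$ (Theorem 4.9). To our knowledge, it is the first such bound for a sampler of interacting spins. No algorithm has a better exponent (Theorem 5.1).
- On bounded-degree graphs, one choice of buffers, depending only on the graph and the horizon, beats the Monte Carlo rate whenever there is a spectral gap. The gain is polynomial under strong spatial mixing on lattices (Theorem 4.12).

**Notation:** For $x\in\{\pm1\}^N$, let $\chi_S(x)=\prod_{i\in S}x_i$, and let $x^i$ be $x$ with spin $i$ flipped. The target is $\mu$, and $\|\cdot\|_2$ is the $L^2(\mu)$ norm. The operator $E_W$ is conditional expectation given the spins outside $W$, and $E_i=E_{\{i\}}$. In a graph, $U^+$ is $U$ together with its neighbors, and $B_\rho(v)$ is the ball of radius $\rho$ around $v$.

## 2. Related Work

**Samplers Beyond the Monte Carlo Rate:** Herding (Welling, 2009) matches moments that are already known. Rotor walks (Holroyd & Propp, 2010) achieve $1/T$ with one rotor per state. Self-repellent random walks (Doshi et al., 2023) reduce the constant in front of $1/\sqrt T$. Markov chain quasi-Monte Carlo is consistent under general conditions (Chen et al., 2011). Liu (2023) obtains nearly $1/T$ for contractive Langevin chains, with dimension-dependent constants.

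**Post-Processing and Direct Approximation:** Zero-variance control variates (Assaraf & Caffarel, 1999) and control functionals (Oates et al., 2017) subtract zero-mean functions from the integrand after sampling. We use the same kind of functions to steer the chain. Kernel thinning (Dwivedi & Mackey, 2021) outputs $T$ good points from about $T^2$ inputs. For explicit sparse models at high temperature, correlation decay (Weitz, 2006) computes marginals directly. It produces no chain, and we do not claim to improve its running time.

**Error Feedback and Self-Interacting Dynamics:** Error feedback for gradients goes back to Seide et al. (2014). Gaussian invariant laws for accumulated quantities appear in thermostats (Hoover, 1985), self-avoiding walks (Horváth et al., 2012) and self-repelling diffusions (Benaïm & Gauthier, 2017). These are the closest precedents for our stationarity result. They do not give dimension-free error bounds for graphical models. Our rates obey the same balance relation as the zig-zag process (Bierkens et al., 2019).

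Our proofs also use four known tools: forward and backward martingales (Lyons & Zheng, 1988), the parity expansion behind the $\pi/4$ condition (Holley & Stroock, 1976), random features (see Bach, 2017), and the recursion of Anand and Jerrum (2022).

## 3. Proposed Method

Every positive distribution on $\{\pm1\}^N$ can be written as
$$\mu(x)\propto\exp H(x),\qquad H=\sum_{\emptyset\ne A\subseteq[N]}J_A\chi_A .$$
The conditional mean of spin $i$ is
$$m_i=E_ix_i=\tanh\Big(\sum_{A\ni i}J_A\chi_{A\setminus i}\Big).$$
The Gibbs sampler resamples each site at rate one, so one unit of time is one sweep. It flips site $i$ at rate $P(x,x^i)=(1-x_im_i(x))/2$. Its generator is $\mathcal L=\sum_i(E_i-I)$, and its Dirichlet form is $\mathcal E(u)=\sum_i\|u-E_iu\|_2^2$.

We measure a process $(X_t)$ by
$$\mathrm{Err}_T(f)=\Big(\mathbb E\Big[\Big(\frac1T\int_0^Tf(X_t)\,dt-\mu(f)\Big)^2\Big]\Big)^{1/2}.$$
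The time average is a finite sum over visited states, weighted by holding times. The map $\mathrm{Err}_T$ is a seminorm that vanishes on constants.

### 3.1 Error-Feedback Monte Carlo with Max Stabilization

We first work on a general state space. Let $P(x,dy)$ be jump rates with bounded total rate such that $\mu(dx)P(x,dy)$ is symmetric. Choose a bounded measurable map $\psi(x,y)\in\mathbb R^M$ with $\psi(y,x)=-\psi(x,y)$, and set
$$\phi(x)=\int\psi(x,y)P(x,dy),\qquad \kappa(s)=\max(1,|s|)+s .$$
Antisymmetry gives $\mu(\phi)=0$. Hence $\int_0^t\phi(X_s)\,ds$ is a sampling error that can be observed without knowing the normalizing constant.

> **Algorithm 1: EFMC**
> 1. Draw the buffer $\mathbf e_0\sim\mathcal N(0,I_M)$ independently of $X_0$.
> 2. Accumulate the error: $\dot{\mathbf e}_t=2\phi(X_t)$.
> 3. Feed it back: jump from $x$ to $dy$ at rate $\kappa(\langle\mathbf e_t,\psi(x,y)\rangle)\,P(x,dy)$.

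As in FedCAMS, we stabilize with a maximum instead of an added constant. The symmetric part of a rate then differs from the base rate only when the feedback on that move exceeds one.

### 3.2 Error-Feedback Gibbs Sampling

A *dictionary* is a family of weights $\lambda_{i,S}\ge0$ indexed by pairs with $i\in S$. Only pairs of positive weight are stored. Put $\lambda_i=\sum_S\lambda_{i,S}$ and
$$g_{i,S}=\chi_{S\setminus i}\,(m_i-x_i)=(E_i-I)\chi_S .$$
Take $\psi_{i,S}(x,x^j)=-\mathbf 1\{j=i\}\sqrt{\lambda_{i,S}}\,\chi_S(x)$. Then $2\phi_{i,S}=\sqrt{\lambda_{i,S}}\,g_{i,S}$, and Algorithm 1 takes the following form.

> **Algorithm 2: EF-Gibbs**
> 1. Draw independent standard Gaussian buffers $e_{i,S}$.
> 2. Accumulate $\dot e_{i,S}=\sqrt{\lambda_{i,S}}\,g_{i,S}(x)$, and let $F_i=\sum_S\sqrt{\lambda_{i,S}}\,e_{i,S}\,\chi_{S\setminus i}(x)$.
> 3. Flip site $i$ at rate $\frac12(1-x_im_i(x))\big(\max(1,|F_i|)-x_iF_i\big)$.

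Between flips, each $F_i$ is affine in time. Flip times can therefore be sampled exactly by solving quadratic equations.

**Stale Errors:** Suppose that $S\setminus i$ ranges over all subsets of the neighbors of $i$, with equal weights. A Hadamard transform then gives one buffer per neighbor configuration, which moves while that configuration is present and is stale otherwise. This is the memory layout of herded Gibbs. Our guarantees use two richer dictionaries.

**Exploration Dictionary:** The inputs are a family $\mathcal F$ of nonempty sets and bounds $\bar J_A\ge0$ with $\sum_{A\ni i}\bar J_A\le\beta<\pi/4$ for all $i$. Write $\tanh z=\sum_n\tau_nz^n$, so that $\sum_n|\tau_n|z^n=\tan z$. Let $\alpha=\tan\beta<1$. A walk at a nonempty set $S$ does the following.

1. It records the pair $(i,S)$, where $i=\min S$.
2. It selects a tuple $(A_1,\dots,A_n)$ of sets containing $i$ with probability $|\tau_n|\bar J_{A_1}\cdots\bar J_{A_n}$. These probabilities sum to at most $\alpha$. With the remaining probability, the walk is killed.
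3. It moves to the symmetric difference of $S\setminus i,\ A_1\setminus i,\dots,A_n\setminus i$, and stops if this set is empty.

Run $R=\lceil T\rceil$ independent walks from each member of $\mathcal F$. Let $\lambda_{i,S}$ be the number of records of $(i,S)$ divided by $R$.

**Cluster Dictionary:** The inputs are a graph of maximum degree at most $\Delta$, where $\Delta\ge2$, and a depth $k$. The *order* of $(i,S)$ is the least size of a connected set $U\ni i$ with $S\subseteq U^+$. Let $D=\Delta^22^{\Delta+1}$. Pairs of order $\ell\le k$ get weight $D^{-\ell}$, and all others get weight zero.

Neither dictionary reads the coefficients $J_A$. The sampler consults the target only through its conditional means at the states it visits.

## 4. Convergence Analysis

Each result below names the assumptions it needs.

**Assumption 4.1 (Spectral Gap).** For some $\gamma\in(0,1]$, we have $\mathcal E(u)\ge\gamma\,\mathrm{Var}_\mu(u)$ for all $u$.

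This is the usual condition for dimension-free Monte Carlo error. For Ising models of bounded degree, it holds throughout the tree uniqueness regime (Chen et al., 2021).

**Assumption 4.2 (High Temperature).** There are known bounds $\bar J_A\ge|J_A|$ with $\sum_{A\ni i}\bar J_A\le\beta<\pi/4$ for every $i$. We write $\alpha=\tan\beta$.

The degrees and the orders of the interactions are unrestricted, so such a model can have exponentially many unknown parameters.

**Assumption 4.3 (Sparse Graph).** Each $m_i$ depends only on the neighbors of $i$ in a known graph of maximum degree at most $\Delta$.

**Assumption 4.4 (Strong Spatial Mixing).** There are $\rho\ge0$, $s\ge1$, $\zeta>0$ and $0<\delta<1/s$ with the following properties.

- We have $|m_i|\le1-\zeta$ for all $i$.
- At most $s$ vertices lie at distance $\rho+1$ from any vertex.
- Whenever $v\in W\subseteq B_\rho(v)$, changing spins outside $B_\rho(v)$ changes $\mu(x_v=1\mid x_{W^c})$ by at most $\delta$.

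On subgraphs of $\mathbb Z^d$ with bounded interactions, this follows from exponential strong spatial mixing by taking $\rho$ large.

Unless stated otherwise, $T\ge2$, and $X_0\sim\mu$ is independent of all other randomness.

### 4.1 Convergence Analysis for EFMC

For a general base chain, let $\mathcal E(u)=\frac12\iint(u(y)-u(x))^2\mu(dx)P(x,dy)$. Let $\sigma(f)\in[0,\infty]$ be the least constant such that
$$\mathrm{Cov}_\mu(f,u)\le\sigma(f)\sqrt{\mathcal E(u)/2}\quad\text{for all bounded }u .$$
Then $\sigma(f)^2$ is the asymptotic variance of the base chain (Kipnis & Varadhan, 1986).

**Theorem 4.5.** Algorithm 1 satisfies the following.

(a) For every $t$, the pair $(X_t,\mathbf e_t)$ has law $\mu\otimes\mathcal N(0,I_M)$.

(b) The expected number of jumps in $[0,T]$ is at most $T\iint\sqrt{1+\|\psi(x,y)\|^2}\,\mu(dx)P(x,dy)$.

(c) For every bounded $f$ and every $c\in\mathbb R^M$,
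$$\mathrm{Err}_T(f)\le\frac{\|c\|}{T}+\frac{\sigma(f-\langle c,\phi\rangle)}{\sqrt T}.$$

**Remark 4.6.** The algorithm knows neither $f$ nor $c$, and the bound does not involve $M$. Taking $c=0$ shows that the error never exceeds the base chain's asymptotic error $\sigma(f)/\sqrt T$.

An exact initial sample is unnecessary. If the law of $X_0$ is at most $2\mu$, then mean square errors and expected costs at most double. If it is within $T^{-2}$ of $\mu$ in total variation, then the mean square error for $|f|\le1$ grows by at most $4T^{-2}$.

**Corollary 4.7.** Under Assumption 4.1, there is a random choice of $\psi$ for which Algorithm 1 makes at most $3NT$ flips in expectation and
$$\mathrm{Err}_T(x_j)\le\frac3{\sqrt\gamma\,T}\qquad\text{for all }j .$$
Given access to the $m_i$, the expected running time is polynomial in $N$, $T$ and $1/\gamma$.

**Remark 4.8.** Measured in flips, the fast rate is thus available whenever Gibbs sampling has a gap. However, this choice of $\psi$ is computed by auxiliary Gibbs runs, so it saves no evaluations of the target. Theorem 5.1(b) shows that a gap alone cannot improve the rate in evaluations. The next results use no auxiliary runs.

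### 4.2 Convergence Analysis for EF-Gibbs

**Arbitrary Graphs:** Our main result allows dense and high-order interactions.

**Theorem 4.9.** Under Assumption 4.2, EF-Gibbs with the exploration dictionary satisfies
$$\mathrm{Err}_T(\chi_S)\le\frac{4}{(1-\alpha)\,T}\qquad\text{for every }S\in\mathcal F .$$
In expectation, it stores at most $|\mathcal F|\lceil T\rceil/(1-\alpha)$ buffers and makes at most
$$\frac{NT}2\sqrt{1+\frac{|\mathcal F|}{(1-\alpha)N}}$$
flips. When $\mathcal F$ consists of the singletons, this is at most $NT/\sqrt{1-\alpha}$.

**Corollary 4.10.** Under Assumption 4.2, start from any state and let $\epsilon\le1$. A single run estimates every $\mu(x_j)$ with root mean square error at most $\epsilon$. It uses $O\big(N^2(1-\alpha)^{-3/2}/\epsilon\big)$ evaluations of $H$ in expectation, including burn-in.

**Remark 4.11.** Gibbs sampling needs order $\epsilon^{-2}$ sweeps even for independent spins. Herded Gibbs on a complete graph has exponential memory and an exponential constant. Theorem 4.9 avoids both costs. Its saving is in visited states and density evaluations, since the arithmetic per flip may grow linearly with $T$.

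**Sparse Graphs:** For bounded degree, the arithmetic overhead is small and the temperature condition can be relaxed.

**Theorem 4.12.** Suppose Assumptions 4.1 and 4.3 hold. Fix $0<\theta\le1/4$, and use the cluster dictionary of depth $k=\lceil\theta\log_DT\rceil$. Each site flips at most $T$ times in expectation, and each flip costs $O_\Delta(T^\theta\log(2N))$ arithmetic operations. For every $j$, the following hold.

(a) With no further assumption,
$$\mathrm{Err}_T(x_j)\le\frac{D}{T^{1-\theta}}+\frac6{\sqrt{\gamma T}}\exp\Big(-\frac14\sqrt{\frac{\gamma\theta\log_DT}{\Delta}}\Big).$$

(b) Under Assumption 4.4, $\mathrm{Err}_T(x_j)\le CT^{-1/2-c}$, where $C,c>0$ depend only on $\Delta,\gamma,\theta,\rho,s,\zeta,\delta$.

(c) Under Assumption 4.2 with $\alpha\le D^{-1/(2\theta)}$, we have $\mathrm{Err}_T(x_j)\le5\sqrt D/T$.

**Remark 4.13.** None of these error bounds depends on $N$, and the sampler need not know which case applies. In case (c), accuracy $\epsilon$ takes $O_\Delta(N\epsilon^{-1-\theta}\log(2N))$ operations after burn-in. This improves on Gibbs sampling in total running time as well.

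## 5. Lower Bounds

The next theorem applies to every randomized algorithm with oracle access to $H$, whether or not it is a sampler.

**Theorem 5.1.** Let $Q\ge1$ and $N\ge\log_2Q+3$. Consider algorithms that estimate $\mu(x_1)$ and make at most $Q$ evaluations of $H$ in expectation on each model of the stated class.

(a) For each $\beta\in(0,\pi/4)$, there are bounds $\bar J$ as in Assumption 4.2 for which the worst-case root mean square error is at least $\tanh\beta/(6Q)$.

(b) Over models with spectral gap at least $\exp(-2)$, the worst-case root mean square error is at least $1/(4\sqrt Q)$.

**Remark 5.2.** Part (a) rules out error $\mathrm{poly}(N)\,Q^{-1-c}$ for any $c>0$, so the exponent in Corollary 4.10 is optimal. Part (b) shows that Theorems 4.9 and 4.12 need structure beyond a spectral gap.

## 6. Conclusions and Future Work

Error feedback lets a Markov chain correct its own sampling error while remaining exactly stationary. At high temperature, this gives single-site sampling at the optimal rate $1/T$ with a dimension-free constant. On sparse graphs, it beats the Monte Carlo rate whenever Gibbs sampling has a uniform gap.

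Unlike herded Gibbs, our sampler is randomized and weights states by their holding times. We do not know whether a dictionary that depends only on the graph and the horizon can reach $1/T$ on every sparse model with a gap. This work is theoretical, and practical performance remains to be tested.

## A. Proofs in Section 4.1

### A.1 Proof of Theorem 4.5

Since $\phi$ is bounded, the jump rates are bounded on $[0,T]$ once $\mathbf e_0$ is given. So the process does not explode.

**Time reversal:** Let $\Lambda(x,\mathbf e)=\int\kappa(\langle\mathbf e,\psi(x,y)\rangle)P(x,dy)$ be the total jump rate. Since $\kappa(s)-\kappa(-s)=2s$,
$$\Lambda(X_t,\mathbf e_t)-\Lambda(X_t,-\mathbf e_t)=2\langle\mathbf e_t,\phi(X_t)\rangle=\frac d{dt}\frac{\|\mathbf e_t\|^2}2. \tag{1}$$
A path on $[0,T]$ with $n$ jumps is determined by its states $y_0,\dots,y_n$, its jump times $t_1<\dots<t_n$, and $\mathbf e_0$. Take the reference measure
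$$\mu(dy_0)\prod_{l=1}^nP(y_{l-1},dy_l)\;dt_1\cdots dt_n\,d\mathbf e_0 .$$
With respect to it, the path has density
$$(2\pi)^{-M/2}\exp\Big(-\frac{\|\mathbf e_0\|^2}2-\int_0^T\Lambda(X_t,\mathbf e_t)\,dt\Big)\prod_{l=1}^n\kappa\big(\langle\mathbf e_{t_l},\psi(y_{l-1},y_l)\rangle\big). \tag{2}$$

Consider the reversed path $(X_{T-t},-\mathbf e_{T-t})$, made right-continuous. It obeys the same differential equation, and reversal has three further properties.

- It preserves the reference measure. The state sequence is reversible, and $t\mapsto T-t$ preserves Lebesgue measure. For fixed states and times, $\mathbf e_0\mapsto-\mathbf e_T$ is a translation followed by a reflection.
- It preserves each factor $\kappa$ in (2), because both $\mathbf e$ and $\psi$ change sign.
- It preserves the exponential in (2), by integrating (1).

The reversed path therefore has the same law as the original. In particular, $(X_T,-\mathbf e_T)\sim\mu\otimes\mathcal N(0,I_M)$. The argument holds for any positive horizon, which proves (a).

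**Counting jumps:** By (a), the expected number of jumps is $T\,\mathbb E\Lambda(X_0,\mathbf e_0)$. For $s\sim\mathcal N(0,\|\psi\|^2)$, we have $\mathbb E\kappa(s)=\mathbb E\max(1,|s|)\le\sqrt{1+\|\psi\|^2}$. This proves (b).

**Bounding the residual:** Let $r$ be bounded, with $\mu(r)=0$ and $\sigma=\sigma(r)<\infty$. We show that $\mathrm{Err}_T(r)\le\sigma/\sqrt T$.

For fixed $\mathbf e$, split the jump generator as $\mathcal G_{\mathbf e}+\mathcal A_{\mathbf e}$, where
$$\mathcal G_{\mathbf e}u(x)=\int(u(y)-u(x))\max\big(1,|\langle\mathbf e,\psi(x,y)\rangle|\big)P(x,dy),$$
$$\mathcal A_{\mathbf e}u(x)=\int(u(y)-u(x))\langle\mathbf e,\psi(x,y)\rangle P(x,dy).$$
The operator $\mathcal G_{\mathbf e}$ is a bounded $\mu$-reversible generator, and its Dirichlet form satisfies $\mathcal E_{\mathbf e}\ge\mathcal E$. Moreover, $\mathcal G_{-\mathbf e}=\mathcal G_{\mathbf e}$ and $\mathcal A_{-\mathbf e}=-\mathcal A_{\mathbf e}$.

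For $z>0$, let $u_{\mathbf e}=(z-\mathcal G_{\mathbf e})^{-1}r$. This function is even in $\mathbf e$ and bounded by $\|r\|_\infty/z$. Taking the inner product of its defining equation with $u_{\mathbf e}$ gives
$$z\|u_{\mathbf e}\|_2^2+\mathcal E_{\mathbf e}(u_{\mathbf e})=\mu(ru_{\mathbf e})\le\sigma\sqrt{\mathcal E_{\mathbf e}(u_{\mathbf e})/2}.$$
Hence $\mathcal E_{\mathbf e}(u_{\mathbf e})\le\sigma^2/2$ and $z\|u_{\mathbf e}\|_2^2\le\sigma^2/2$.

Define the compensated sum over jumps
$$Z=\sum_{t\le T}\big(u_{\mathbf e_t}(X_t)-u_{\mathbf e_t}(X_{t-})\big)-\int_0^T(\mathcal G_{\mathbf e_t}+\mathcal A_{\mathbf e_t})u_{\mathbf e_t}(X_t)\,dt .$$
The martingale isometry and (a) give
$$\mathbb EZ^2=T\,\mathbb E_{\mathbf e}\iint(u_{\mathbf e}(y)-u_{\mathbf e}(x))^2\,\kappa(\langle\mathbf e,\psi(x,y)\rangle)\,\mu(dx)P(x,dy).$$
The odd part of $\kappa$ contributes zero by antisymmetry. Thus $\mathbb EZ^2=2T\,\mathbb E_{\mathbf e}\mathcal E_{\mathbf e}(u_{\mathbf e})\le T\sigma^2$.

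Let $\tilde Z$ be the same functional of the reversed path. It has the same law as $Z$. Under reversal, the jump sum and the $\mathcal A$ term change sign, while the $\mathcal G$ term does not. Therefore
$$\int_0^Tr(X_t)\,dt=z\int_0^Tu_{\mathbf e_t}(X_t)\,dt+\frac{Z+\tilde Z}2 .$$
The right side has $L^2$ norm at most $T\sigma\sqrt{z/2}+\sigma\sqrt T$. Letting $z\to0$ proves the claim.

**Combining the bounds:** The buffered part telescopes:
$$\int_0^T\langle c,\phi(X_t)\rangle\,dt=\tfrac12\langle c,\mathbf e_T-\mathbf e_0\rangle .$$
By (a), this has $L^2$ norm at most $\|c\|$. Applying the residual bound to $r=f-\mu(f)-\langle c,\phi\rangle$ proves (c). ∎

### A.2 Proof of Corollary 4.7

Let $h_j=\int_0^\infty \exp(t\mathcal L)(x_j-\mu(x_j))\,dt$. Then $-\mathcal Lh_j=x_j-\mu(x_j)$ and $\mathcal E(h_j)\le1/\gamma$.

Set $t_0=\gamma^{-1}\log(2NT/\gamma)$ and $K=\lceil2NTt_0^2\rceil$. Draw and freeze the clocks and uniform variables of $K$ independent Gibbs runs of length $t_0$. Let $\tilde h_j(x)$ be the time integral of spin $j$, averaged over these runs when they start at $x$. Using $\mathcal E(u)\le N\,\mathrm{Var}_\mu(u)$ and splitting into variance and bias,
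$$\mathbb E\,\mathcal E(\tilde h_j-h_j)\le N\Big(\frac{t_0^2}K+\frac{\exp(-2\gamma t_0)}{\gamma^2}\Big)\le\frac1T .$$

Take $\psi_j(x,y)=\sqrt\gamma\,(\tilde h_j(y)-\tilde h_j(x))$ for $j\le N$, so that $\phi_j=\sqrt\gamma\,\mathcal L\tilde h_j$. In Theorem 4.5(c), let $c$ have entry $-\gamma^{-1/2}$ at $j$ and zeros elsewhere. Up to a constant, the residual is $\mathcal L(\tilde h_j-h_j)$. Cauchy–Schwarz gives $\sigma(\mathcal Lv)^2\le2\mathcal E(v)$. Hence
$$\mathrm{Err}_T(x_j)\le\frac{\gamma^{-1/2}+\sqrt2}T\le\frac3{\sqrt\gamma\,T}.$$

The measure $\mu(dx)P(x,dy)$ has mass at most $N/2$. The integral of $\|\psi\|^2$ against it is $2\gamma\sum_j\mathcal E(\tilde h_j)$, which has mean at most $8N$. Theorem 4.5(b) and Cauchy–Schwarz give at most $3NT$ expected flips.

Each flip requires $\tilde h$ at $N+1$ states. The bound $|\tilde h_j|\le t_0$ makes the expected number of flips polynomial for every choice of the frozen variables. So the expected running time is polynomial. ∎

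## B. Proofs in Section 4.2

### B.1 Proof of Theorem 4.9

**Representing a parity by buffered errors:** Fix $S_0\in\mathcal F$. Consider one walk from $S_0$, with records $(i_\ell,S_\ell)$ for $0\le\ell<L$. Since $\mathbb P(L>\ell)\le\alpha^\ell$,
$$\mathbb EL\le\frac1{1-\alpha},\qquad\mathbb EL^2\le\sum_{\ell\ge0}(2\ell+1)\alpha^\ell\le\frac2{(1-\alpha)^2}. \tag{3}$$

For the analysis, attach weights to the walk, starting from $w_0=1$. When it selects $(A_1,\dots,A_n)$, multiply the weight by $\mathrm{sign}(\tau_n)\prod_lJ_{A_l}/\bar J_{A_l}$. When it is killed, set the weight to zero. Freeze the set and the weight once the walk ends. Then $|w_\ell|\le1$.

For $i\in S$, the definition of $g_{i,S}$ gives
$$\chi_S=-g_{i,S}+\chi_{S\setminus i}\,m_i . \tag{4}$$
The power series for $m_i$ converges absolutely. Substituting it shows that, on $\{L>\ell\}$, the conditional mean of $w_{\ell+1}\chi_{S_{\ell+1}}$ is $w_\ell\chi_{S_\ell\setminus i_\ell}m_{i_\ell}$. By induction on $n$,
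$$\chi_{S_0}=\mathbb E[w_n\chi_{S_n}]-\mathbb E\sum_{\ell<\min(n,L)}w_\ell\,g_{i_\ell,S_\ell}.$$
The first term is a constant plus a function bounded by $\alpha^n$. Each $g_{i,S}$ has mean zero under $\mu$. Centering and letting $n\to\infty$ gives
$$\chi_{S_0}-\mu(\chi_{S_0})=-\sum_i(m_i-x_i)\,\mathbb EY_i,\qquad Y_i=\sum_{\ell<L:\ i_\ell=i}w_\ell\,\chi_{S_\ell\setminus i}. \tag{5}$$

**Bounding the buffered part:** Consider the $R$ walks from $S_0$ that were used to build the dictionary. Let $\lambda'_{i,S}\le\lambda_{i,S}$ be their contribution to its weights. Let $a_{i,S}$ be $-1/R$ times the sum of the weights $w_\ell$ at their records of $(i,S)$. Then $|a_{i,S}|\le\lambda'_{i,S}$, so by (3),
$$\mathbb E\sum_{i,S}\frac{a_{i,S}^2}{\lambda_{i,S}}\le\mathbb E\sum_{i,S}\lambda'_{i,S}=\mathbb EL\le\frac1{1-\alpha}.$$

**Bounding the residual:** Let $\bar Y_i$ be the average of $Y_i$ over these walks. By (5),
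$$r:=\chi_{S_0}-\mu(\chi_{S_0})-\sum_{i,S}a_{i,S}\,g_{i,S}=\sum_i(m_i-x_i)(\bar Y_i-\mathbb EY_i).$$
For every $x$, we have $\sum_iY_i(x)^2\le L^2$. Independence of the walks, Lemma D.2 and (3) give
$$\mathbb E\,\sigma(r)^2\le\frac{2\,\mathbb EL^2}R\le\frac4{(1-\alpha)^2T}.$$

**Combining the bounds:** Apply Lemma D.1 conditionally on the walks, and then apply Minkowski's inequality. This gives
$$\mathrm{Err}_T(\chi_{S_0})\le\frac2{T\sqrt{1-\alpha}}+\frac2{(1-\alpha)T}\le\frac4{(1-\alpha)T}.$$
The expected total number of records is at most $|\mathcal F|R/(1-\alpha)$. This bounds the number of buffers and gives $\mathbb E\sum_i\lambda_i\le|\mathcal F|/(1-\alpha)$. The flip bound follows from Lemma D.1 and Jensen's inequality. ∎

### B.2 Proof of Corollary 4.10

We have $\|H\|_\infty\le N\beta$, so $\mu_{\min}:=\min_x\mu(x)\ge\exp(-3N)$. For a reversible chain with gap $\gamma$, the spectral decomposition shows that the law $\nu_t$ at time $t$ satisfies
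$$\Big|\frac{\nu_t(y)}{\mu(y)}-1\Big|\le\frac{\exp(-\gamma t)}{\mu_{\min}}.$$
By Lemma D.4, running Gibbs sampling for time $3N/(1-\alpha)$ gives a law at most $2\mu$. This takes $O(N^2/(1-\alpha))$ evaluations in expectation.

Now run EF-Gibbs with $\mathcal F$ the singletons and $T=6/((1-\alpha)\epsilon)$. By Theorem 4.9 and Remark 4.6, the error is at most $\epsilon$ and there are at most $2NT/\sqrt{1-\alpha}$ expected flips. All conditional means at a state follow from $N+1$ evaluations of $H$. ∎

### B.3 Proof of Theorem 4.12

**Cost:** A connected set $U\ni i$ of size $\ell$ is traced by a walk of length $2(\ell-1)$ from $i$. So there are at most $\Delta^{2\ell}$ such sets, and each has $|U^+|\le\Delta\ell+1$. Site $i$ therefore has at most $(D/2)^\ell$ pairs of order $\ell$. Thus $\lambda_i\le1$, and Lemma D.1 gives the flip bound.

Store each buffer and each $F_i$ as an affine function of time, each parity as a bit, and the tentative flip times in a heap. A flip at $v$ affects only pairs with $v\in S\cup\{i\}^+$. For such a pair, the set $U$ that defines its order meets $\{v\}^+$. So at most
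$$(\Delta+1)\sum_{\ell\le k}\ell(D/2)^\ell=O(\Delta D^k)$$
pairs are affected. Since $D^k\le DT^\theta$, the cost bound follows.

For the error bounds, write $f=x_j$. Theorem 4.5(c) with $c=0$ and Assumption 4.1 give, for every $r$,
$$\mathrm{Err}_T(r)\le\sqrt{2/(\gamma T)}\;\|r\|_2 . \tag{6}$$

**Part (a):** For $\ell\le k$, expand $\mathcal L^\ell f$ as a sum of terms $(E_{i_\ell}-I)\cdots(E_{i_1}-I)f$. A term vanishes unless $i_1=j$ and $i_{n+1}\in\{i_1,\dots,i_n\}^+$ for all $n<\ell$. So there are at most $(\Delta k)^\ell$ nonzero terms.

Each nonzero term equals $(E_{i_\ell}-I)u$ with $\|u\|_\infty\le2^{\ell-1}$. Here $u$ depends only on $U^+$ for the connected set $U=\{i_1,\dots,i_\ell\}$. By Lemma D.3,
$$\|\mathcal L^\ell f\|_\infty\le(2\Delta k)^\ell,\qquad\mathrm{Err}_T(\mathcal L^\ell f)\le\frac{D^{\ell/2}(2\Delta k)^\ell}T. \tag{7}$$

Let $C_k$ be the Chebyshev polynomial of degree $k$, and let $\Gamma=16\Delta k$. Define
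$$\eta=\frac1{C_k(1+2\gamma/\Gamma)},\qquad q(z)=\eta\,C_k\Big(1+\frac{2(\gamma-z)}\Gamma\Big)=1+\sum_{\ell=1}^kq_\ell z^\ell .$$
The formula $2C_k(y)=(y+\sqrt{y^2-1})^k+(y-\sqrt{y^2-1})^k$ yields three estimates.

1. We have $\eta\le1$ and $\eta\le2(1+2\sqrt{\gamma/\Gamma})^{-k}\le2\exp(-\frac14\sqrt{\gamma k/\Delta})$.
2. For real $z\ge\gamma$, we have $|q(z)|\le\eta\,(1+(4z/\Gamma)^k)$. This uses $|C_k|\le1$ on $[-1,1]$ and $|C_k(y)|\le(2|y|)^k$ for other real $y$.
3. On the circle $|z|=\Gamma/2$, the argument of $C_k$ has modulus at most $33/16$, so $|q(z)|\le5^k$. Cauchy's estimate gives $|q_\ell|\le5^k(8\Delta k)^{-\ell}$.

Put $r=q(-\mathcal L)(f-\mu(f))$. On centered functions, the spectrum of $-\mathcal L$ lies in $[\gamma,\infty)$. The second estimate and (7) give
$$\|r\|_2\le\eta\big(1+(4/\Gamma)^k\|\mathcal L^kf\|_2\big)\le2\eta .$$
Also, $f-\mu(f)=r-\sum_{\ell=1}^kq_\ell(-\mathcal L)^\ell f$. By (6), (7) and the third estimate,
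$$\mathrm{Err}_T(f)\le2\eta\sqrt{\frac2{\gamma T}}+\frac{(5\sqrt D)^k}T\sum_{\ell\ge1}4^{-\ell}.$$
Since $D\ge32$, we have $(5\sqrt D)^k\le D^k\le DT^\theta$. The first estimate now gives (a).

**Part (b):** Let $V=\Delta^{\rho+2}$, which bounds the size of a ball of radius $\rho+1$. We describe one reduction step for a function $u$ with $|u|\le1$ that depends only on a nonempty set $A$. Put $v=\min A$ and $W=(B_\rho(v)\setminus A)\cup\{v\}$.

First, let $\mathcal L_W=\sum_{i\in W}(E_i-I)$. Then
$$u-E_Wu=-\mathcal L_Wh,\qquad h=\int_0^\infty\big(\exp(t\mathcal L_W)u-E_Wu\big)\,dt .$$
The function $h$ depends only on $A\cup B_{\rho+1}(v)$. Each update can be coupled to output $+1$ with probability $\zeta/2$, whatever the state. So for fixed $x_{W^c}$, all starting states coalesce in unit time with probability at least $(\zeta/4)^V$. Hence $\|h\|_\infty\le C_1:=2(4/\zeta)^V$.

Second, fix the spins in $B_\rho(v)\setminus W$, which is a subset of $A\setminus v$. By Assumption 4.4, $\mu(x_v=1\mid x_{W^c})$ then lies in an interval $[a,a+\delta]\subseteq[0,1]$. So it equals $(1-\delta)p_0+\delta p_1$, where $p_0=a/(1-\delta)$ and $p_0,p_1\in[0,1]$. Since $W\cap A=\{v\}$, averaging $u$ over $x_v$ gives
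$$E_Wu=(1-\delta)u_0+\delta u_1,\qquad|u_0|,|u_1|\le1 .$$
Here $u_0$ depends only on $A\setminus v$. By the Markov property, $u_1$ depends only on $A\setminus v$ and the at most $s$ vertices at distance $\rho+1$ from $v$.

Start from $u=f$ and $A=\{j\}$. Apply this step on every branch for $n=\lfloor k/V\rfloor$ levels, stopping a branch when its set is empty. Along a branch, the union of the balls $B_{\rho+1}(v)$ is connected and has size at most $k$. It contains $W$ and all variables of $h$.

The branch weights at each level sum to at most one. By Lemma D.3, the terms $\mathcal L_Wh$ together contribute error at most
$$\frac{2C_1nVD^{k/2}}T\le\frac{2C_1D^k}T .$$

Stopped branches contribute constants. A branch that uses $u_1$ exactly $b$ times in $n$ steps has a set of size at most $1-n+sb$. It therefore survives only if $b\ge n/s$. By Hoeffding's inequality, the surviving weight is at most $\exp(-2n(1/s-\delta)^2)$. With (6),
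$$\mathrm{Err}_T(f)\le\frac{2C_1D}{T^{1-\theta}}+\sqrt{\frac2{\gamma T}}\exp\big(-2n(1/s-\delta)^2\big).$$
Since $n\ge\theta\log_DT/V-1$ and $\theta\le1/4$, this proves (b).

**Part (c):** By Lemma D.4, the parity coefficients of $m_i$ have absolute sum at most $\alpha$. They are supported on sets of neighbors of $i$.

Apply (4) repeatedly for $k$ levels, starting from $S=\{j\}$. Level $\ell$ produces terms $g_{i,S}$ of order at most $\ell$, whose coefficients have absolute sum at most $\alpha^{\ell-1}$. What remains is a constant plus a function bounded by $\alpha^k\le T^{-1/2}$.

We have $\alpha\sqrt D\le1/2$, and the gap is at least $1/2$ by Lemma D.4. Lemma D.3 and (6) give
$$\mathrm{Err}_T(f)\le\frac2T\sum_{\ell=1}^kD^{\ell/2}\alpha^{\ell-1}+\frac2T\le\frac{5\sqrt D}T.\qquad∎$$

## C. Proof of Theorem 5.1

Both parts use standard constructions for query lower bounds. Let $n=\lceil\log_2(2Q)\rceil$, so that $2Q\le2^n<4Q$ and $n+1\le N$. Write $x'=(x_2,\dots,x_{n+1})$.

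**Part (a):** Set $\bar J_A=\beta2^{-n}$ when $1\in A\subseteq[n+1]$, and zero otherwise. This class contains $H=0$ and every
$$H_{b,y}(x)=b\beta x_1\mathbf 1\{x'=y\},\qquad b\in\{\pm1\},\ y\in\{\pm1\}^n .$$
Under $H_{b,y}$ we have $\mu(x_1)=ba$, where
$$a=\frac{\sinh\beta}{2^n-1+\cosh\beta}\ge\frac{\tanh\beta}{4Q}.$$

Choose $b$ and $y$ uniformly, and couple the run on $H_{b,y}$ with the run on $H=0$. With probability at least $1-Q2^{-n}\ge1/2$, the latter never queries a point with $x'=y$. On that event the outputs agree. Both the event and the output on $H=0$ are independent of $b$. The average squared error is therefore at least $a^2/2$, which proves (a).

**Part (b):** Let $H(x)=x_1\xi(x')$, where the values of $\xi$ are independent uniform signs. The maximum and minimum of $\mu$ differ by a factor of at most $\exp(2)$.

Now $\mathrm{Var}_\mu(u)$ is the least squared distance from $u$ to a constant. Likewise, $\|u-E_iu\|_2^2$ is the least squared distance from $u$ to a function that does not depend on $x_i$. Comparing both with the uniform law, whose gap is one, gives a gap of at least $\exp(-2)$.

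We have $\mu(x_1)=\tanh(1)\,2^{-n}\sum_y\xi(y)$. Given the algorithm's transcript, the unqueried signs remain independent and uniform. The average squared error is therefore at least
$$\tanh^2(1)\,4^{-n}(2^n-Q)\ge\frac{\tanh^2(1)}{8Q}\ge\frac1{16Q}.\qquad∎$$

## D. Supporting Lemmas

**Lemma D.1.** For a fixed dictionary, EF-Gibbs flips site $i$ at most $\frac T2\sqrt{1+\lambda_i}$ times in expectation. If $f=\text{constant}+\sum a_{i,S}\,g_{i,S}+r$, where the sum is over pairs of positive weight, then
$$\mathrm{Err}_T(f)\le\frac2T\Big(\sum_{i,S}\frac{a_{i,S}^2}{\lambda_{i,S}}\Big)^{1/2}+\frac{\sigma(r)}{\sqrt T}.$$

*Proof.* By Theorem 4.5(a), $F_i$ has law $\mathcal N(0,\lambda_i)$ given the current spins. Also, $\mu(1-x_im_i)=1-\mu(m_i^2)\le1$. These two facts give the flip bound. For the error, apply Theorem 4.5(c) with $c_{i,S}=2a_{i,S}/\sqrt{\lambda_{i,S}}$. ∎

**Lemma D.2.** If $r=\sum_i(m_i-x_i)v_i$ and each $v_i$ does not depend on $x_i$, then $\sigma(r)^2\le2\sum_i\|v_i\|_2^2$.

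*Proof.* The operator $E_i$ annihilates the $i$-th summand, and $E_i(m_i-x_i)^2\le1$. By Cauchy–Schwarz,
$$\mathrm{Cov}_\mu(r,u)=\sum_i\mu\big((m_i-x_i)v_i\,(u-E_iu)\big)\le\Big(\sum_i\|v_i\|_2^2\Big)^{1/2}\sqrt{\mathcal E(u)}.\qquad∎$$

**Lemma D.3.** Use the cluster dictionary of depth $k$. Let $U\ni i$ be connected with $|U|\le\ell\le k$, and let $u$ depend only on $U^+$. Then
$$\mathrm{Err}_T\big((E_i-I)u\big)\le\frac{2D^{\ell/2}\|u\|_\infty}T .$$

*Proof.* Write $u=\sum_{S\subseteq U^+}\hat u_S\chi_S$. Then $(E_i-I)u=\sum_{S\ni i}\hat u_S\,g_{i,S}$, and each pair in this sum has weight at least $D^{-\ell}$. Parseval's identity for the uniform law gives $\sum_S\hat u_S^2\le\|u\|_\infty^2$. Apply Lemma D.1 with $r=0$. ∎

**Lemma D.4** (after Holley & Stroock, 1976). Under Assumption 4.2, the parity coefficients of each $m_i$ have absolute sum at most $\alpha$, and the spectral gap is at least $1-\alpha$.

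*Proof.* The absolute sum of parity coefficients is a submultiplicative norm. The norm of $m_i$ is therefore at most $\sum_n|\tau_n|\beta^n=\alpha$.

Suppose that $\mathcal Lu=-\gamma'u$, with $u$ nonconstant and $\gamma'<1$. We have
$$\mathcal L\chi_S=-|S|\chi_S+\sum_{i\in S}\chi_{S\setminus i}\,m_i .$$
Comparing nonconstant coefficients gives
$$(1-\gamma')\sum_S|S||\hat u_S|\le\sum_{S\ne\emptyset}(|S|-\gamma')|\hat u_S|\le\alpha\sum_S|S||\hat u_S| .$$
Hence $\gamma'\ge1-\alpha$. ∎
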